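# How Many Transactions Does Occam's Razor Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatti proposed to score an itemset by the posterior probability that it belongs to an exponential model of the data. He showed that, for a fixed number of items, the score identifies the right itemsets in the limit. We determine how the number of transactions $N$ must grow with the number of items $K$. We keep the uniform prior on models, put Gaussian priors on their parameters, and assume that the true model has bounded degree and bounded parameters.

If the models contain itemsets of length at most $L\le5$, then the total error of all scores vanishes, for every such source, if and only if $N\gg K^4\log K$. For every fixed $L\ge6$ the threshold is $K^{L-1}$ up to logarithmic factors, and below it the posterior can suffer a pattern explosion. Without a bound on the length, the exact Bayesian score needs $2^{\Theta(K)}$ transactions, whereas $K^{O(\log K)}$ suffice for its BIC estimate.

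**Keywords:** itemset mining, exponential models, Bayesian model selection, sample complexity

## 1 Introduction

A quality measure for itemsets should single out a small collection that explains the data. Tatti [18] obtained such a measure from Bayesian model selection. Each downward closed family of itemsets defines an exponential model, and the score of an itemset is the posterior mass of the families containing it. The main guarantee is Theorem 7 of [18]: if the source has a unique smallest model, then the scores tend to 1 on the itemsets of that model and to 0 elsewhere.

That theorem fixes the number of items, and its proof compares the true model with one competitor at a time through the BIC estimate. Pattern explosion, however, is a problem of many items, and the number of competitors is doubly exponential in $K$.

**Example 1.** Let the items be $K$ independent fair coins, so that only singletons are interesting. Adding a pair to the true model reduces its posterior probability by a factor of about $\sqrt N$. There are $\binom K2$ pairs, which suggests that we need about $K^4$ transactions. Now allow itemsets of length 10. There are $2^{\Theta(K^{10})}$ models, and when $N=K^5$ most of them have far more parameters than there are transactions. The usual approximations say nothing about such models. We will see that they take over the posterior.

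Our contribution has two parts. After defining the scores in Section 2, we prove in Section 3 that they are correct simultaneously for all itemsets when $K$ grows with $N$. In Section 4 we prove lower bounds. Table 1 summarizes the results. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

| Maximal length | Exact score, sufficient | Exact score, necessary | BIC score, sufficient |
|---|---|---|---|
| $2\le L\le4$ | $\omega(K^4\log K)$ | $\omega(K^4\log K)$ | $\omega(K^4\log K)$, also necessary |
| $L=5$ | $\omega(K^4\log K)$ | $\omega(K^4\log K)$ | $O(K^5)$ |
| fixed $L\ge6$ | $O(K^{L-1}\log K)$ | $\Omega(K^{L-1}/\log K)$ | $O(K^L)$ |
| unbounded | $2^{O(K)}$ | $\Omega(2^{K/2}/K)$ | $K^{O(\log K)}$ |

*Table 1: Number of transactions needed for the total error to vanish.*

## 2 Scores and Their Error

A dataset $D$ consists of $N$ independent transactions $t_1,\dots,t_N\in\{0,1\}^K$ drawn from a distribution $p$. For an itemset $X$, let $S_X(t)=\prod_{i\in X}t(i)$. By a *family* we mean a downward closed collection $F$ of itemsets that contains all singletons. Its model has $d_F=|F|-1$ parameters and consists of the distributions
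$$q_r(t)\propto\exp\Big(\sum_{\emptyset\ne X\in F}r_XS_X(t)\Big).$$

For $2\le L\le K$, let $\mathcal M_L$ be the class of all families whose itemsets have length at most $L$. Thus $\mathcal M_K$ is the full class of exponential models in [18]. Each item belongs to
$$\Lambda=\sum_{k<L}\binom{K-1}{k}\le K^{L-1}$$
itemsets of length at most $L$.

As in [18], the prior on models is uniform. That paper leaves the prior on parameters unspecified, and we take the standard Gaussian measure $\pi$. The marginal likelihood and its BIC estimate are
$$m_F=\int q_r(D)\,\pi(dr),\qquad \hat m_F=N^{-d_F/2}\sup_r q_r(D).$$
The posterior is $P(F\mid D)\propto m_F$ on $\mathcal M_L$, and the *exact score* is $sc(X)=\sum_{F\ni X}P(F\mid D)$. Using $\hat m_F$ instead gives the *BIC score*.

Fix $\Delta,B\ge1$. We call $p$ *regular*, with true family $G\in\mathcal M_L$, if $p=q_{r^*}$ belongs to the model of $G$ and

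1. every item belongs to at most $\Delta$ itemsets of $G$;
2. $|r^*_X|\le B$ for all $X$;
3. $|r^*_X|\ge1/B$ for every maximal $X\in G$ with $|X|\ge2$.

The interactions need not be weak, and correlations need not decay. For fixed $K$, every positive distribution is regular for some $\Delta$ and $B$.

We measure the quality of the score by its total error,
$$\mathrm{err}=\sum_X\big|sc(X)-\mathbf 1[X\in G]\big|=\sum_F|F\triangle G|\,P(F\mid D)\le\sum_F|F\triangle G|\frac{m_F}{m_G}.\tag{1}$$
We write $\widehat{\mathrm{err}}$ for the error of the BIC score. If the error tends to 0, then mining with any fixed threshold in $(0,1)$ eventually returns exactly $G$.

## 3 Sufficient Sample Sizes

In this section $N\to\infty$, while $K$, $L$ and the regular distribution $p$ may depend on $N$. Our main result is the following.

**Theorem 2.** *There is a constant $C=C(\Delta,B)$ with the following property. If $N\ge C^L\Lambda\log N$ and $C^LK^4\log K=o(N)$, then*
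$$\mathrm{err}=O_P\Big(\sqrt{C^LK^4\log K/N}\Big).$$

Taking $L=K$ fixed recovers the conclusion of [18, Theorem 7] for positive distributions, now for the exact posterior and with a rate. For fixed $L$, the theorem allows competitors with up to about $NK/\log N$ parameters, where a Laplace approximation is unavailable. We handle them with a lower bound on the determinant of the Fisher information that depends only on the Kullback–Leibler divergence from $p$ (Lemma 11).

The next theorem covers the BIC score.

**Theorem 3.** *(a) Let $L$ be fixed. If $N\ge C(\Delta,B,L)K^L$ and $K^4\log K=o(N)$, then $\widehat{\mathrm{err}}=O_P\big(K^2\sqrt{\log K/N}\big)$.*

*(b) Let $L=K\to\infty$. If $\log N\ge C(\Delta,B)\log^2K$, then $\widehat{\mathrm{err}}\to0$ in probability.*

Both proofs bound the last sum in (1). Hence the conclusions also hold for any subclass of models containing $G$, such as the decomposable models when $G$ is decomposable.

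## 4 Necessary Sample Sizes

Theorem 2 has two conditions on $N$, and each reflects a real obstacle. In this section $K\to\infty$. The uniform distribution is regular, with $G$ consisting of $\emptyset$ and the singletons.

The first obstacle comes from pairs. It shows that the rate in Theorem 2 is optimal for fixed $L$.

**Theorem 4.** *For every $L\ge2$ and every dataset, both scores of every pair are at least $1/(3\sqrt N)$. If $p$ is uniform, then with probability tending to 1 both errors are at least $c\min\{1,K^2\sqrt{\log K/N}\}$, where $c>0$ is an absolute constant.*

The second obstacle comes from very large models. They can memorize the data at a cost that is small compared with the logarithm of their number.

**Theorem 5.** *(a) Let $L\ge5$ be fixed, let $p$ be uniform, and let $N=o(K^{L-1}/\log K)$. Then $\sum_Xsc(X)\ge c(L)K^L$ with probability tending to 1, where $c(L)>0$.*

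*(b) Let $L=K$ and $N=o(2^{K/2}/K)$. Then $\sum_Xsc(X)=\Omega(2^K/K^{3/2})$ for every dataset.*

In (a), a constant fraction of all candidate itemsets have scores bounded away from 0, although the data are pure noise. Part (b) and Theorem 3(b) give an exponentially wide range of $N$ in which the BIC score is correct while the score it estimates explodes.

Theorems 2, 3(a) and 4 together give an exact threshold.

**Corollary 6.** *Fix $2\le L\le5$. Then $\mathrm{err}\to0$ in probability for every sequence of regular distributions if and only if $N/(K^4\log K)\to\infty$. For $L\le4$ the same holds for $\widehat{\mathrm{err}}$.*

## 5 Related Work

Consistency of BIC for exponential families of fixed dimension goes back to Haughton [7]. In growing dimension, the closest result for binary data is due to Barber and Drton [2]. They select Ising neighborhoods of restricted size by pseudo-likelihood and an extended BIC. With the ordinary penalty their condition becomes $K\le N^\kappa$ for some $\kappa<1/4$. The same exponent appears for decomposable Gaussian models of restricted size [5]. In linear regression, Moreno, Girón and Casella [12] show that the uniform prior has a threshold at about $\sqrt N$ regressors, which is the phenomenon behind Theorem 4. Thus the exponent 4 was anticipated. We obtain the exact logarithmic factor, treat interactions of any order, and sum over all models without limiting their size. The transition at $K^{L-1}$ is visible only when that limit is removed.

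High-dimensional posterior consistency is known for decomposable Gaussian models under priors that penalize edges [11, 14]. Hierarchical log-linear models have been selected by the group lasso [13], and the stochastic complexity of spin models of arbitrary order is studied in [3]. Specialized algorithms learn bounded-degree models from $O(\log K)$ samples [9]. Our lower bounds therefore concern the score of [18], not all estimators.

Our proofs borrow several techniques. The induction in Lemma 8 is the one used for the local lemma and lattice gases [16]. Lemma 9 is a Laplace approximation in growing dimension, in the spirit of [6], and we treat underfitted models by joining them with the true model, as in [2]. Fractional moments of likelihood ratios are standard in Bayesian asymptotics [21]. Theorem 3(b) uses the method of types [4]. The scale $K^{L-1}/\log K$ in Theorem 5 is the capacity of dense associative memories [10]. We need the stored patterns to be global maxima of equal height, and for this we use the pseudo-inverse and random sign argument from sparse recovery [19].

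## 6 Conclusions

We determined the sample size needed by the exact Bayesian itemset score: sharply for itemsets of length at most 5, up to logarithmic factors for every fixed length, and up to the base of the exponential for unbounded length.

Some questions remain open. For $L\ge6$ our bounds differ by a factor $\log^2K$. For the BIC score over all exponential models, we only know that the threshold lies between $K^4\log K$ and $K^{O(\log K)}$. Finally, our upper bounds do not cover sources with zero probabilities, which [18] allows.

# Appendix

## A Proofs for Section 3

Unless stated otherwise, the constants $c,C>0$ depend only on $\Delta$ and $B$, and may change from line to line. We write
$$\lambda(r)=q_r(D)/p(D),\qquad w_F=m_F/p(D),\qquad\hat w_F=\hat m_F/p(D).$$
Note that $K<|G|\le\Delta K+1$.

**Lemma 7.** *At most $(2eK)^d$ families have $d_F=d$. At most $(CK^2)^j$ families $F\supseteq G$ have $|F\setminus G|=j$.*

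*Proof.* Let $H$ be $\{\emptyset\}$ or $G$, and let $F\supseteq H$ have $j\ge1$ further members. Put $H$ in a queue. For each itemset in the queue, write $K$ bits marking those of its one-item extensions that belong to $F$ and have not yet been queued, and append them to the queue. This encodes $F$ by $K(|H|+j)$ bits with $j$ ones. There are at most $(eK(|H|+1))^j$ such strings. ∎

**Lemma 8.** *For some $\varepsilon=\varepsilon(\Delta,B)\in(0,1/2)$, the distribution $p$ is a mixture of product distributions with marginals in $\{\varepsilon,1-\varepsilon\}$. For $F\in\mathcal M_L$ and $f=\sum_{X\in F}u_XS_X$, the following hold under each of these product distributions, and hence under $p$:*
$$\|f\|_\infty^2\le\varepsilon^{-L}|F|\,\mathbb Ef^2,\qquad\mathbb Ef^2\ge(\varepsilon/2)^Lu_X^2\quad\text{for every maximal }X\in F.\tag{2}$$

*Proof.* Let $t^A$ be $t$ with the items of $A$ flipped. The ratio $p(t^{\{i\}})/p(t)$ is at most $b=e^{\Delta B}$. It depends only on item $i$ and its neighbors, the at most $\Delta$ other items $j$ with $\{i,j\}\in G$. Put $\theta=1/(4\Delta b)$ and
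$$h_U(t)=\sum_{A\subseteq U}(-\theta)^{|A|}p(t^A).$$

We prove by induction on $|U|$ that $h_U>0$ and that $h_U(t^{\{i\}})\le2b\,h_U(t)$ for $i\notin U$. This is clear for $U=\emptyset$. For $j\in U$, the induction hypothesis gives
$$\frac{h_U(t)}{h_{U-j}(t)}=1-\theta\,\frac{h_{U-j}(t^{\{j\}})}{h_{U-j}(t)}\in\Big[1-\frac1{2\Delta},\,1\Big].$$
For $i\notin U$, let $U'$ be $U$ without the neighbors of $i$. Then
$$h_U(t^{\{i\}})\le h_{U'}(t^{\{i\}})\le b\,h_{U'}(t)\le2b\,h_U(t),$$
which completes the induction.

Choose $\varepsilon$ with $\varepsilon/(1-\varepsilon)=\theta$. Up to a positive factor, $p\mapsto h_{\{1,\dots,K\}}$ is the inverse of flipping each item independently with probability $\varepsilon$. This proves the first claim.

Under one of the product distributions, let $\phi_i$ be the standardized $i$th item, so that $\phi_i^2\le1/\varepsilon$. The products $\prod_{i\in X}\phi_i$, $X\in F$, form an orthonormal basis of the span of the $S_X$. Cauchy–Schwarz gives the first inequality in (2). For maximal $X$, the coefficient of $f$ in this basis is $u_X(\varepsilon(1-\varepsilon))^{|X|/2}$, which gives the second. ∎

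### A.1 Small families

Let $V_F$ be the span of the functions $S_X-\mathbb E_pS_X$, $X\in F$, with the inner product of $L^2(p)$. Define $Z_F\in V_F$ by
$$\langle Z_F,f\rangle=N^{-1/2}\sum_nf(t_n)\qquad(f\in V_F).$$
Let $\Sigma_F(q)$ be the covariance matrix of $(S_X)_{\emptyset\ne X\in F}$ under $q$. We extend parameter vectors by zeros when necessary.

**Lemma 9.** *There is a constant $C_1\ge2/\varepsilon$ with the following property. Let $G\subseteq F\in\mathcal M_L$, $d=d_F$ and $R\ge\max\{\|Z_F\|^2,B^2d\}$. Assume that $\delta:=C_1^L\sqrt{dR/N}\le1$. Then*
$$2\log\hat w_F=\|Z_F\|^2-d\log N+O(\delta R),$$
$$2\log w_F=\|Z_F\|^2-d\log N-\log\det\Sigma_F(p)-|r^*|^2+O(1+\delta R).$$
*Moreover, $\lambda(r)\le\exp(-\sqrt N/C_1^L)$ whenever $|r_X-r^*_X|\ge1/B$ for some $X$.*

*Proof.* Put $f=\sum_X(r_X-r_X^*)(S_X-\mathbb E_pS_X)$ and $z=\sqrt Nf$. Then
$$\log\lambda(r)=\ell(z):=\langle Z_F,z\rangle-N\log\mathbb E_pe^f.$$

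Let $\rho=8\sqrt R$. If $C_1$ is large, then (2) gives $\|f\|_\infty\le\delta/(2^{L+3}B)$ on the ball $\|z\|\le\rho$. By inclusion–exclusion, on this ball
$$|r_X-r^*_X|\le2^L\|f\|_\infty\le\delta/(8B).\tag{3}$$
Tilting $p$ by $uf$, $0\le u\le1$, changes probabilities, and hence the variance of $f$, by a factor within $e^{\pm2\|f\|_\infty}$. Taylor's formula therefore gives
$$\big|N\log\mathbb E_pe^f-\|z\|^2/2\big|\le\delta\|z\|^2/8\qquad(\|z\|\le\rho).\tag{4}$$
In particular, $\ell\le-\rho^2/4$ on the boundary of the ball. Since $\ell$ is concave and $\ell(0)=0$,
$$\ell(z)\le-\rho\|z\|/4\qquad(\|z\|\ge\rho).\tag{5}$$

The formula for $\hat w_F$ follows from (4) and (5). If $|r_X-r^*_X|\ge1/B$, then (3) and homogeneity give $\|z\|\ge8\rho/\delta$. Hence $\ell(z)\le-R/\delta\le-\sqrt N/C_1^L$, which is the last claim.

To evaluate $w_F$, we use $dr=N^{-d/2}\det\Sigma_F(p)^{-1/2}dz$. On the ball, (3) shows that the log prior density is within $\delta R$ of its value at $r^*$. The ball contains all points within $2\sqrt d$ of $Z_F$. So the integral of $e^{\langle Z_F,z\rangle-\|z\|^2/2}$ over it is $(2\pi)^{d/2}e^{\|Z_F\|^2/2}$ times a number in $[3/4,1]$.

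Outside the ball, the prior density is at most $e^R$ times its value at $r^*$. Also, (5) gives $\ell(z)\le-8R-\|z\|_1$ in orthonormal coordinates. This region adds at most $2^de^{-7R}\le1$ to the integral. ∎

**Lemma 10.** *Let $d_1\ge|G|$ and $C_1^{4L}d_1^4\log K=o(N)$. Then $w_G\ge N^{-|G|}$ with probability tending to 1, and*
$$\sum_{F\in\mathcal M_L,\ |F|\le d_1}|F\triangle G|\,\frac{w_F}{w_G}=O_P\Big(\sqrt{C_1^LK^4\log K/N}\Big).$$
*The same holds for $\hat w$.*

*Proof.* Consider families $F\supseteq G$ with $|F|\le2d_1$, and write $j=|F\setminus G|$. The vector $Z_F'=Z_F-Z_G$ is the projection of $Z_F$ on the $j$-dimensional space $V_F\ominus V_G$.

Let $W\subseteq V_F$ have dimension $k$. Apply Bernstein's inequality, with the bound (2), to each point of a $1/2$-net of the unit sphere of $W$. For $y=O(d_1\log K)$ and large $N$, this shows that the projection of $Z_F$ on $W$ has squared norm greater than $y$ with probability at most $5^ke^{-y/16}$.

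Fix $A\ge2B^2$. Let $\mathcal E$ be the event that $\|Z_G\|^2\le Ad_G$ and that $\|Z'_F\|^2\le Aj\log K$ for all the families above. By Lemma 7, for large $N$,
$$\mathbb P(\mathcal E^c)\le(5e^{-A/16})^{d_G}+\sum_{j\ge1}(CK^{2-A/16})^j.$$
This is arbitrarily small for large $A$, so it suffices to work on $\mathcal E$.

Apply Lemma 9 with $R=A(d_G+j\log K)$. Uniformly in $F$, we have $\delta=o(1/d_1)$ and $\delta R=o(1+j)$. Since $\det\Sigma_G(p)\le1$, we obtain $w_G\ge N^{-|G|}$.

*Families containing $G$.* Add the itemsets of $F\setminus G$ in order of length. Each is maximal when it is added, so by (2) its residual variance is at least $(\varepsilon/2)^L$. Thus $\det\Sigma_F(p)\ge C_1^{-Lj}\det\Sigma_G(p)$, and for $j\ge1$,
$$w_F/w_G\le C^j(C_1^L/N)^{j/2}e^{\|Z_F'\|^2/2}.$$

Let $U$ be the ball of radius $3\sqrt{Aj\log K}$ in $V_F\ominus V_G$. On $\mathcal E$ it contains all points within $2\sqrt j$ of $Z_F'$, so
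$$e^{\|Z_F'\|^2/2}\,\mathbf 1_{\mathcal E}\le\int_Ue^{\langle Z_F,z\rangle-\|z\|^2/2}dz.$$
By (4), the integrand has expectation at most $e^{o(1+j)}$. The volume of $U$ is at most $(CA\log K)^{j/2}$. By Lemma 7, the expected contribution of these families on $\mathcal E$ is at most
$$\sum_{j\ge1}j\Big(CK^2\sqrt{AC_1^L\log K/N}\Big)^j,$$
which has the required order.

*Other families.* If $F\not\supseteq G$, then $F$ misses a maximal itemset of $G$ of length at least 2. The last claim of Lemma 9, applied to $F\cup G$, gives
$$w_F\le\exp(-\sqrt N/C_1^L)\le\exp(-d_1N^{1/4}).$$
These families contribute at most $\exp\big(O(d_1\log N)-d_1N^{1/4}\big)\le1/N$.

The proof for $\hat w$ is the same, without the determinants. ∎

### A.2 Large families

**Lemma 11.** *There is a constant $C_2$ such that, if $N\ge C_2^L\Lambda\log N$, then for every $F\in\mathcal M_L$ and every positive distribution $q$,*
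$$\log\det\big(\Sigma_F(q)+N^{-7}I\big)\ge-CLd_F-\frac N{200}\,\mathrm{KL}(q\|p).$$

*Proof.* Think of $q$ as generating the items in order. Let $v_i(t)$ be the conditional variance of item $i$ given the earlier items. Let $q^X$ be the distribution obtained by exchanging the conditional probabilities of 0 and 1 at each step $i\in X$.

For any downward closed collection $F$, let $J(F,q)$ be the log-determinant of the Gram matrix $(\mathbb E_qS_XS_Y)_{X,Y\in F}$, and set $J=0$ for the empty collection. For a family we have $J(F,q)=\log\det\Sigma_F(q)$. We first prove, by induction on $K$, that
$$J(F,q)\ge\sum_{X\in F}\mathbb E_{q^X}\sum_{i\in X}\log v_i.\tag{6}$$

The case $K=0$ is trivial. Let
$$F_0=\{X\in F:1\notin X\},\qquad F_1=\{X-1:1\in X\in F\}\subseteq F_0.$$
Let $\alpha_b=q(t(1)=b)$, and let $q_b$ be the conditional law of the other items. A function spanned by $F$ has the form $g+g'+t(1)(h-g)$, where $g$ and $h$ are spanned by $F_1$, and $g'$ by $F_0\setminus F_1$. This change of coefficients has determinant 1. The second moment of the function is
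$$\alpha_0\mathbb E_{q_0}(g+g')^2+\alpha_1\mathbb E_{q_1}(h+g')^2.$$

Let $T_b$ be the Schur complement of the $F_1$ block in the Gram matrix of $(F_0,q_b)$. Eliminating $g$ and $h$, and then using the concavity of $\log\det$, we get
$$\begin{aligned}J(F,q)&=|F_1|\log(\alpha_0\alpha_1)+\sum_bJ(F_1,q_b)+\log\det(\alpha_0T_0+\alpha_1T_1)\\&\ge|F_1|\log(\alpha_0\alpha_1)+\sum_b\alpha_bJ(F_0,q_b)+\sum_b(1-\alpha_b)J(F_1,q_b).\end{aligned}$$
The right side of (6) satisfies this recursion with equality. This proves (6).

Now let $\tilde q$ be obtained by clipping the sequential conditional probabilities of $q$ to $[\eta,1-\eta]$, where $\eta=N^{-11}$. The total variation distance between $q$ and $\tilde q$ is at most $K\eta$. Since $K\le\Lambda\le N$ and $d_F\le K\Lambda\le N^2$,
$$\Sigma_F(\tilde q)\preceq\Sigma_F(q)+3d_FK\eta I\preceq\Sigma_F(q)+N^{-7}I.$$

Call step $i$ *bad* if its conditional probability lies outside $[\varepsilon/2,1-\varepsilon/2]$. This is the same event for $q$ and $\tilde q$. Let $\beta_i$ be its probability under $q$. By Lemma 8 the conditional probabilities of $p$ lie in $[\varepsilon,1-\varepsilon]$. The chain rule and Pinsker's inequality thus give $\sum_i\beta_i\le2\varepsilon^{-2}\mathrm{KL}(q\|p)$.

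Before the first bad step in $X$, the density of $\tilde q^X$ with respect to $\tilde q$ is at most $(2/\varepsilon)^L$. So under $\tilde q^X$, some step in $X$ is bad with probability at most $(2/\varepsilon)^L\sum_{i\in X}(\beta_i+K\eta)$. The conditional variances of $\tilde q$ are at least $\varepsilon/4$ at good steps and at least $\eta/2$ at bad steps. Applying (6) to $\tilde q$ gives
$$\log\det\Sigma_F(\tilde q)\ge-Ld_F\log(4/\varepsilon)-C^L\log N\,\big(\Lambda\,\mathrm{KL}(q\|p)+d_FK\eta\big).$$
The lemma follows if $C_2$ is large. ∎

To treat both scores at once, define
$$\bar w_F=\int\lambda(r)\,e^{-|r|^2/(2N^6)}dr\ \ge\ w_F.$$

**Lemma 12.** *There is a constant $C_3$ such that, if $N\ge C_3^L\Lambda\log N$ and $N\ge K^4$, then with probability tending to 1,*
$$\sum_{F\in\mathcal M_L,\ |F|>24|G|}|F\triangle G|\,\bar w_F\le N^{-2|G|}.$$

*Proof.* Let $s=0.99$, $M=N/200$ and $d=d_F$. We show that $\mathbb E\bar w_F^s\le N^{-0.45d}$ for every $F\in\mathcal M_L$.

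Partition $\mathbb R^d$ into cubes of side $h=1/(Nd)$. The partial derivatives of $\log\lambda$ are bounded by $N$. Hence a cube contributes at most $e^2h^d\lambda(r)e^{-|r|^2/(4N^6)}$ to $\bar w_F$, where $r$ is any point of the cube. We raise this bound to the power $s$, average over $r$, and sum over the cubes. Since $x\mapsto x^s$ is subadditive and $Nd\le N^3$,
$$\bar w_F^s\le e^2N^{0.03d}\int\lambda(r)^se^{-s|r|^2/(4N^6)}dr.$$

Write $S=(S_X)_{\emptyset\ne X\in F}$ and $u=sr$. Let $\nu_u\propto q_r^sp^{1-s}\propto p^{1-s}e^{u\cdot S}$, and put $k(u)=\mathrm{KL}(\nu_u\|p)$. The identity
$$-\log\sum_tq_r(t)^sp(t)^{1-s}=s\,\mathrm{KL}(\nu_u\|q_r)+(1-s)k(u)$$
shows that $\mathbb E\lambda(r)^s\le e^{-2Mk(u)}$. Consequently,
$$\mathbb E\bar w_F^s\le C^dN^{0.03d}\int\exp\Big(-2Mk(u)-\frac{|u|^2}{4N^6}\Big)du.\tag{7}$$

We change variables to
$$y=M(\mathbb E_{\nu_u}S-\mathbb E_pS)+u/N^6.$$
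This map is injective, being the gradient of a strictly convex function. Its Jacobian matrix is $M\Sigma_F(\nu_u)+N^{-6}I$. By Lemma 11, the determinant is at least $M^de^{-CLd-Mk(u)}$.

Let $\psi(v)=\log\mathbb E_pe^{v\cdot(S-\mathbb E_pS)}\ge0$ and $\varphi(v)=M\psi(v)+M\psi(-v)+|v|^2$. For every $v$, the variational formula for relative entropy and completion of the square give
$$k(u)\ge v\cdot(\mathbb E_{\nu_u}S-\mathbb E_pS)-\psi(v),\qquad\frac{|u|^2}{4N^6}\ge\frac{v\cdot u}{N^6}-|v|^2.$$
Hence $Mk(u)+|u|^2/(4N^6)\ge\varphi^*(y)$, where $\varphi^*$ is the Legendre transform. The integral in (7) is therefore at most $e^{CLd}M^{-d}\int e^{-\varphi^*}$.

Ball's functional Santaló inequality (see [1]) states that $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^d$ for every even convex $\varphi$ with $0<\int e^{-\varphi}<\infty$. To bound $\int e^{-\varphi}$ from below, let $v$ be uniform on $[-M^{-1/2},M^{-1/2}]^d$. By Jensen's inequality,
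$$\mathbb E_v\psi(v)\le\log\mathbb E_p\mathbb E_ve^{v\cdot(S-\mathbb E_pS)}\le d/(2M).$$
So $\mathbb E_v\varphi(v)\le2d$, and $\int e^{-\varphi}\ge(2/\sqrt M)^de^{-2d}$. Altogether,
$$\mathbb E\bar w_F^s\le e^{CLd}N^{-0.47d}\le N^{-0.45d}$$
if $C_3$ is large.

By Lemma 7 and $K\le N^{1/4}$, the $s$th moment of the sum in the statement is, for large $N$, at most
$$\sum_{d\ge24|G|}4d\,(2eK)^dN^{-0.45d}\le N^{-4|G|}.$$
Markov's inequality completes the proof. ∎

### A.3 The theorems

*Proof of Theorem 2.* Split the last sum in (1) at $d_1=24|G|=O(K)$. Lemma 10 bounds the contribution of the small families and gives $w_G\ge N^{-|G|}$. By Lemma 12, the large families contribute at most $N^{-|G|}$, with probability tending to 1. ∎

*Proof of Theorem 3(a).* Here constants may also depend on $L$. Lemmas 10 and 12 apply for large $N$, so it suffices to show that, with probability tending to 1, $\hat w_F\le2\bar w_F$ for all $F$.

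Let $g\ge0$ be a polynomial of degree at most $L$. Under each product distribution of Lemma 8, hypercontractivity [15, Chapter 10] gives $\mathbb Eg^4\le C(\mathbb Eg^2)^2$. By the Paley–Zygmund inequality and (2),
$$p\big(g\ge cK^{-L/2}\|g\|_\infty\big)\ge c.$$
These events form a class of VC dimension $O(K^L)$. By the ε-net theorem [8], a sample of size $N\ge CK^L$ meets all of them with probability tending to 1. Assume that it does.

Take $g=\max_t\log q_r(t)-\log q_r$. Since $q_r\le e^{-g}$, we get $q_r(D)\le\exp(-cK^{-L/2}\|g\|_\infty)$. Only parameters with $q_r(D)\ge q_0(D)=2^{-NK}$ matter for $\hat w_F$. For these, inclusion–exclusion gives
$$|r|\le CK^{L/2}\|g\|_\infty\le CNK^{L+1}=o(N^3).$$

Let $v$ be uniform on $[-N^{-1/2},N^{-1/2}]^d$, where $d=d_F$. The Jensen argument in Lemma 12, with $q_r$ in place of $p$, gives $\mathbb E_v\log\lambda(r+v)\ge\log\lambda(r)-d/2$. Therefore
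$$\bar w_F\ge\tfrac12(2/\sqrt N)^de^{-d/2}\lambda(r)\ge\tfrac12N^{-d/2}\lambda(r).$$
Taking the supremum over these $r$ completes the proof. ∎

*Proof of Theorem 3(b).* Let $d_1=\lfloor N^a\rfloor$, where $a=1/(8+8\log_2C_1)$. If the constant in the theorem is large, then $d_1\ge K^{6\log_2K}$. A family with at most $d_1$ members has only itemsets of length at most $\log_2d_1$, and $C_1^{4\log_2d_1}d_1^4\le\sqrt N$. By Lemma 10, these families contribute $o_P(1)$ to (1).

For the remaining families, let $\chi_X(t)=\prod_{i\in X}(2t(i)-1)$ and $T_X=\sum_nS_X(t_n)$. Let $\mathcal E$ be the event that
$$\Big|\sum_n\chi_X(t_n)-N\mathbb E_p\chi_X\Big|\le\sqrt{6N|X|\log K}\quad\text{for all }X\ne\emptyset.$$
Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

The sum $\sum_n\chi_X(t_n)$ equals $2^{|X|}T_X$ plus a combination of the counts $T_Y$, $Y\subsetneq X$. Given those counts, the integer $T_X$ has at most $\sqrt N\,b_X$ possible values on $\mathcal E$, where
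$$b_X=N^{-1/2}+5\cdot2^{-|X|}\sqrt{|X|\log K}.$$

If $F\supseteq G$, then $\lambda(r)$ depends on the data only through $T=(T_X)_{X\in F}$. When $T=\tau$,
$$\lambda(r)=\frac{\mathbb P_{q_r}(T=\tau)}{\mathbb P_p(T=\tau)}\le\frac1{\mathbb P_p(T=\tau)}.$$
Summing over the possible values of $\tau$ gives $\mathbb E[\hat w_F\mathbf 1_{\mathcal E}]\le\prod_{\emptyset\ne X\in F}b_X$.

For large $K$, we have $b_X\le K$ always, and $b_X\le K^{-4}$ when $|X|\ge5\log_2K$. Fewer than $d_1/10$ itemsets are shorter than this. So the product is at most $K^{-3.5d_F}$ when $d_F\ge d_1$.

For arbitrary $F$ we have $\hat w_F\le N^{|G|/2}\hat w_{F\cup G}$, and also $\hat w_G\ge N^{-|G|/2}$. By Lemma 7, the expected contribution of the large families on $\mathcal E$ is at most
$$N^{|G|}\sum_{d\ge d_1}4d\,(2eK)^dK^{-3.5d}.$$
This tends to 0 because $|G|\log N=o(d_1)$. ∎

## B Proofs for Section 4

*Proof of Theorem 4.* Let $X$ be a pair and let $F\not\ni X$. Then $F\cup\{X\}$ is a family, and $\hat m_{F\cup\{X\}}\ge N^{-1/2}\hat m_F$.

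For the exact score, add a parameter $u$ for $X$ to $q_r$. By Hoeffding's lemma, this multiplies the likelihood by at least $e^{u\xi-Nu^2/8}$, where $\xi=\sum_nS_X(t_n)-N\mathbb E_{q_r}S_X$. Integration gives $m_{F\cup\{X\}}\ge(1+N/4)^{-1/2}m_F$. In both cases, summing over $F$ shows that the score of $X$ is at least $1/(3\sqrt N)$.

Let $p$ be uniform. If $N<K^4$, the first claim bounds both errors from below by a constant. So assume $N\ge K^4$. For each pair $X$, put
$$\zeta_X=N^{-1/2}\sum_n\chi_X(t_n),\qquad Y_X=e^{\zeta_X^2/2}\,\mathbf 1[\zeta_X^2\le\log K].$$

By Chebyshev's inequality, $\|Z_G\|^2\le2K$ with probability tending to 1. Adding $X$ to $G$ increases $\|Z_G\|^2$ by $\zeta_X^2$ and divides $\det\Sigma_G(p)$ by 16. When $Y_X>0$, Lemma 9 applies with $L=2$, $R=3K$ and $\delta R=O(1)$. Hence
$$w_{G\cup\{X\}}/w_G\ge cY_X/\sqrt N,$$
and likewise for $\hat w$.

The $Y_X$ are pairwise independent and bounded by $\sqrt K$. The local de Moivre–Laplace estimate gives $\mathbb EY_X\ge c\sqrt{\log K}$. By Chebyshev's inequality, $\sum_XY_X\ge cK^2\sqrt{\log K}$ with probability tending to 1. The posterior odds against $G$ are then at least $cK^2\sqrt{\log K/N}$, and the error is at least $1-P(G\mid D)$. ∎

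For Theorem 5(a) we need a polynomial of small norm that is maximal at every transaction. From now on constants depend only on $L$. We identify $t$ with $x=2t-1\in\{\pm1\}^K$ and write $x_n=2t_n-1$. Divide the items into $L$ blocks of nearly equal sizes $b_1,\dots,b_L$. Let $\mathcal O$ be the set of at most $2^LN$ points obtained from the transactions by negating whole blocks. Distances are Hamming distances.

**Lemma 13.** *Under the assumptions of Theorem 5(a), with probability tending to 1 there is a polynomial $g(x)$, linear in each block, such that*
$$g(x_n)=1\ \text{ for all }n,\qquad|g(x)|\le1-c\,\mathrm{dist}(x,\mathcal O)/K\ \text{ for all }x.$$
*Its coefficient vector $r(g)$ in the basis $(S_X)$ satisfies $|r(g)|^2=O_P(N/K^L)$.*

*Proof.* We call an event *typical* if its probability tends to 1. Let $o_{nl}(x)$ be the average of $x(i)x_n(i)$ over block $l$, and put
$$k_n(x)=\prod_lo_{nl}(x),\qquad\Gamma_{mn}=k_n(x_m).$$

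*Construction.* By Hoeffding's inequality, with probability at least $1-K^{-L}$,
$$|o_{nl}(x_m)|\le\gamma:=C\sqrt{\log K/K}\quad\text{for all }l\text{ and all }n\ne m.$$
The matrix $\Gamma$ is the normalized Gram matrix of the tensor products of the blocks of the $x_n$. These are $N$ independent isotropic vectors of constant norm, in dimension at least $N$. For such vectors, [20, Theorem 5.62] states that
$$\mathbb E\|\Gamma-I\|\le C\Big(\log N\cdot\mathbb E\max_m\sum_{n\ne m}\Gamma_{mn}^2\Big)^{1/2}.$$
The expectation on the right is at most $N\gamma^{2L}+NK^{-L}=O(K^{-1}\log^LK)$. So typically $\|\Gamma^{-1}\|\le2$. Set $a=\Gamma^{-1}\mathbf 1$ and $g=\sum_na_nk_n$. Then $g(x_n)=1$ for all $n$.

*Random signs.* We may generate the data from a uniform dataset $\tilde D$ by multiplying the first block of transaction $n$ by an independent sign $\sigma_n$. Suppose that a vector $v$ has the form $v_n=\pm\sigma_n\tilde v_n$, where $\tilde v$ depends only on $\tilde D$ and the sign $\pm$ is common to all $n$. Then $|a\cdot v|=|\sigma^\top\tilde\Gamma^{-1}\tilde v|$. Conditionally on a typical $\tilde D$,
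$$\mathbb E(a\cdot v)^2\le4|v|^2,\qquad\mathbb P(|a\cdot v|>2u|v|)\le2e^{-u^2/2}.\tag{8}$$

This applies to $v_n=k_n(x)$ when $x$ is fixed, or when $x$ is $x_m$ with a fixed set of items flipped. It also applies to differences of the latter vectors with the same $m$, and after deleting entries according to their index or absolute value.

Since $a_m=1-\sum_{n\ne m}a_nk_n(x_m)$, (8) shows that typically
$$\max_m|a_m-1|\le C\sqrt{N\gamma^{2L}\log K}=o(1).$$

*The norm.* Expand $g(2t-1)$ in monomials of $t$. By Parseval's identity, the monomials that use a given set of blocks have squared coefficients summing to at most $4^L$ times the average of $g(x)^2$. Here $x$ is uniform on those blocks and equals $-1$ on the others. For fixed $x$ we have $\mathbb E\sum_nk_n(x)^2=N/\prod_lb_l$. So (8) gives $|r(g)|^2=O_P(N/K^L)$.

*Small terms.* Let $x$ be $x_m$ with a fixed set of $\tau\ge1$ items flipped, and put $v_n=k_n(x)-k_n(x_m)$ for $n\ne m$. Given $x_m$, these variables are independent, and
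$$\mathbb Ev_n^2=2(1-k_m(x))\Big/\prod_lb_l\le C\tau K^{-L-1}.$$
Let $J=\{n\ne m:|v_n|>K^{-1.1}\}$. Chernoff's bound gives
$$\sum_{n\notin J\cup\{m\}}v_n^2\le C\tau\,(NK^{-L-1}+K^{-2.2}\log K),$$
except with probability $K^{-2L\tau}$. Apply (8) with $u=C\sqrt{\tau\log K}$. There are at most $K^{L\tau}$ choices of $m$ and the flipped set. So typically, uniformly over all $\tau$ and all these choices,
$$\sum_{n\notin J\cup\{m\}}a_nv_n=o(\tau/K).\tag{9}$$

*Large terms.* Let $I$ be a set of at most $K^{0.46}$ indices. Gershgorin's theorem gives $\sum_{n\in I}o_{nl}(x)^2\le1+|I|\gamma$ for every $l$ and $x$. By the inequality of arithmetic and geometric means,
$$\sum_{n\in I}|k_n(x)|^{2/L}\le1+o(1),\quad\text{so}\quad\sum_{n\in I}|k_n(x)|\le(1+o(1))\max_{n\in I}|k_n(x)|^{1-2/L}.\tag{10}$$

For $n\in J$ we have $|v_n|=(1+o(1))|k_n(x)|$, because $|k_n(x_m)|\le\gamma^L=o(K^{-1.1})$. Since $L\ge5$, it follows that $|k_n(x)|^{2/L}\ge K^{-0.44}/2$. Applying (10) to subsets of $J$ shows that $|J|<K^{0.45}$.

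*The bound on $g$.* The bound holds on $\mathcal O$. For $x\notin\mathcal O$, choose $m$ maximizing $|k_m(x)|$. Negating a block changes neither $|g(x)|$ nor $\mathrm{dist}(x,\mathcal O)$, so we may assume that $o_{ml}(x)\ge0$ for all $l$. With $\tau=\mathrm{dist}(x,x_m)$, we then have
$$k_m(x)\ge0,\qquad2\tau/K\le1-k_m(x)\le C\tau/K.$$
From $g(x)=1-a_m(1-k_m(x))+\sum_{n\ne m}a_nv_n$ and (9), we obtain
$$|g(x)|\le k_m(x)+(1+o(1))\sum_{n\in J}|k_n(x)|+o(\tau/K).$$

Suppose first that $\tau\le c_0K$, for a small constant $c_0$. For $n\ne m$ we have $|o_{nl}(x)|\le\gamma+C\tau/K$. By (10), the sum over $J$ is at most $2(\gamma+C\tau/K)^3\le\tau/(2K)$. Hence $|g(x)|\le1-\tau/K$.

If $\tau>c_0K$, then (10) with $I=J\cup\{m\}$ gives
$$|g(x)|\le(1-2c_0)^{1-2/L}+o(1)\le1-c.$$
In both cases the required bound follows. ∎

*Proof of Theorem 5.* (a) Let $F\in\mathcal M_L$ contain all itemsets of length less than $L$ and all itemsets with exactly one item in each block. There are at least $2^{\binom{b_1}L}\ge e^{c_1K^L}$ such families. We show that $\log m_F\ge-o_P(K^L)$, uniformly over them.

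For a parameter vector $u$, write $f_u=\sum_Xu_XS_X$. Let $\beta=C\sqrt{K^{L-1}\log K}$, and let $U$ be the symmetric set of those $u$ for which
$$|f_u(z)|\le1\quad\text{and}\quad|f_u(x)-f_u(z)|\le\beta\,\mathrm{dist}(x,z)\qquad\text{for all }z\in\mathcal O\text{ and all }x.$$

Under $\pi$, each constraint of the first kind holds with probability at least $cK^{-L/2}$. At distance $\tau$ there are at most $2^LNK^\tau$ constraints of the second kind, each involving a Gaussian variable of variance at most $\tau K^{L-1}$. If the constant in $\beta$ is large, their failure probabilities sum to at most $1/2$ over all $\tau$.

Šidák's inequality [17] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\pi(U)\ge e^{-CN\log K}$. By symmetry of $U$, we also have $\pi(U+h)\ge e^{-|h|^2/2}\pi(U)$ for every $h$.

Take $g$ and $c$ from Lemma 13. Put $H=\beta K/c$ and $h=H\,r(g)$, omitting the constant coefficient. For $u\in U$, the function $Hg+f_u$ is at most $H+1$ everywhere and at least $H-1$ at each transaction. Hence $q_{u+h}(D)\ge(e^{-2}2^{-K})^N$. Since $|h|^2=O_P(NK\log K)$, we obtain
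$$\log m_F\ge-O_P(NK\log K)=-o_P(K^L).$$

Every family has $m_F\le1$. If $c_2>0$ is small, then at most $e^{c_1K^L/2}$ families have fewer than $c_2K^L$ members. Their total posterior probability therefore tends to 0 in probability. Since $\sum_Xsc(X)$ is the posterior mean of $|F|$, this proves (a).

(b) Let $Q=\binom K{\lfloor K/2\rfloor}$. There are at least $2^Q$ families. Under $\pi$, each of the $2^K$ variables $f_u(t)$ is a centered Gaussian of variance at most $2^K$. By Jensen's inequality, for every family and every dataset,
$$\log m_F\ge-N\Big(K\log2+\mathbb E\max_tf_u(t)\Big)\ge-N\Big(K+\sqrt{K2^{K+1}}\Big)=-o(Q).$$
At most $2^{Q/2}$ families have at most $Q/(2K)$ members, and each has $m_F\le1$. Their total posterior probability tends to 0. Hence
$$\sum_Xsc(X)\ge(1-o(1))\frac Q{2K}=\Omega(2^K/K^{3/2}).\qquad∎$$
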